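# The price of randomizing just in time: sharp sample size bounds for stratified micro-randomized trials

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a stratified micro-randomized trial, treatment is randomized at risk times that are revealed one by one. Each participant has a treatment budget, and each treatment is followed by a lock-out while the response accrues. We ask how few participants suffice to detect the average proximal effect in a stratum. We compare all designs and all tests, in the limit of small effects, assuming bounded moments and that the effect of a treatment ends with its lock-out.

Suppose first that treatment does not move the risk times and that responses are approximately centered. We find the exact minimax sample size of a clairvoyant design, which is told the risk times in advance. With at most $K$ risk times, where $K\ge8$, we prove that the worst-case ratio of the best just-in-time sample size to the clairvoyant one, over budgets and risk-time distributions, is exactly
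$$L_K=1+\tfrac13+\tfrac15+\dots+\tfrac1{2K-1}.$$
A design that uses no forecast attains this ratio, and knowing the distribution of the risk times does not improve it. When treatment may move risk times within the lock-out, a closed-form randomization formula loses at most a further factor of seven times the number of strata. The extra loss can be made to vanish as the budget tends to zero. In that limit we also obtain the exact minimax sample size given only the distribution of the number of risk times under no treatment.

## 1. Introduction

Mobile interventions are often triggered by a sensor-based detection of risk. To evaluate them, Dempsey, Liao, Kumar and Murphy (2020) introduced the stratified micro-randomized trial. A participant is randomized at each detected risk time, subject to a budget for each stratum and a lock-out after each treatment. The difficulty is that the probability of treating now must be chosen before anyone knows how many risk times are still to come.

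Dempsey et al. divide the remaining budget by a forecast of the remaining risk times. They then size the trial by simulating from a fitted generative model. In their example, perturbing that model lowered the power from 80% to as little as 40%. Their work leaves three questions. Which randomization formula needs the fewest participants? How much is lost by not knowing the future risk times? How much of the generative model is needed to size the trial?

We study these questions for small effects, assuming that the effect of a treatment ends with its lock-out.

1. When treatment does not move the risk times and responses are approximately centered, the clairvoyant sample size is the value of an explicit convex program (Theorem 5.1).
2. In the same setting, the worst-case price of randomizing just in time is exactly $L_K\approx\frac12\log K+0.98$ for $K\ge8$ (Theorem 5.2). The upper bound holds for every budget, and the lower bound approaches it for small budgets. Without a budget, a lock-out of length $\Delta\le K$ alone has price asymptotic to $\frac18\log\Delta$.
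3. When treatment moves the risk times within the lock-out, and without centering, a closed-form formula comes within a constant factor of this price for a fixed number of strata. Its sample size needs only summaries of no-treatment risk times and a bound on the response's second moment. It is sharp as the budget tends to zero (Theorem 5.3).

Two ingredients need no assumption on carryover: an exact competitive bound for allocating probabilities online (Theorem 2.1), and a finite-sample variance bound (Theorem 4.1). We also show that dividing the remaining budget by an exact mean forecast can cost a factor of order $K$ (Proposition 6.1).

### 1.1. Related work

#### 1.1.1. Micro-randomized trials

The sample size formulae of Liao et al. (2016) and Lin and Qian (2026), and the efficiency theory of Cheng, Bell and Qian (2026), take the randomization probabilities as given. Liao et al. (2018) choose these probabilities from forecasts, aiming to spread treatment uniformly over risk times.

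The closest work is Liu, Gan, Keyvanshokooh and Murphy (2024), who introduced the comparison with a clairvoyant for this problem. They obtain constant competitive ratios for an objective that rewards spending the budget and penalizes uneven probabilities. Our objective is the sample size itself, for which no constant ratio is possible. We also allow lock-outs and overlapping response windows.

#### 1.1.2. Optimal design and online allocation

Zhang and van der Laan (2026) derive optimal longitudinal designs by backward recursion and learn them from accumulating data. Kandiros, Harshaw and Sävje (2026) and Karwa and Airoldi (2026) bound minimax risk over designs and estimators under interference on a network known in advance. Here the conflicts between risk times are revealed during the experiment.

Our main comparison is a prophet inequality in the sense of Krengel and Sucheston (1977). The proofs use square-root allocation (Neyman, 1934), systematic sampling (Madow, 1949), greedy coloring of intervals (Carlisle and Lloyd, 1995) and majorization (Marshall, Olkin and Arnold, 2011). Running a packing rule at many scales at once is an idea from online fair routing (Goel, Meyerson and Plotkin, 2001), where it gives polylogarithmic guarantees.

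### 1.2. Outline

Section 2 describes the trial and the randomization formula. Section 3 defines the proximal effects, and Section 4 gives the test statistic. Section 5 contains the sample size results. Section 6 returns to the smoking cessation study, and Section 7 is a discussion. Proofs are in the appendices.

## 2. Stratified micro-randomized trial

### 2.1. Motivating example: smoking cessation study

In the study of Dempsey et al., sensors divide a ten-hour day into episodes, each classified at its peak as stressed or not. A reminder to do a stress-reduction exercise can be sent at a peak, unless one was sent in the previous hour. Each participant should receive 1.5 reminders per day on average in each stratum. The response is the fraction of the next hour spent stressed. Responses at nearby peaks therefore overlap, and a reminder can change the later risk times.

### 2.2. Design constraints

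At decision time $t=1,\dots,T$ we observe $O_t$ and then assign $A_t\in\{0,1\}$. Observation continues until time $T+\Delta$. The history is $H_t=(O_1,A_1,\dots,A_{t-1},O_t)$. The observation $O_t$ contains a risk indicator $J_t$ and a stratum $X_t\in\{0,\dots,k\}$. The proximal response $Y_t$ is a function of $H_{t+\Delta}$. Each stratum has at most $K$ risk times, where $K\le T$ is known; $K=T$ is always allowed.

A *generative model* is a law for the potential observations. Participants are independent draws from it. Let $S_x$ be the set of risk times in stratum $x$ that a participant would have under no treatment. A *window* is a set of $\Delta$ consecutive integers.

A *just-in-time design* chooses $A_t$ using $H_t$, the data of earlier participants and independent randomization. It must satisfy two constraints.

* **Lock-out.** Treatment is given only at risk times, and no window contains two treatments.
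* **Budget.** Given $S_x$ and the earlier participants, the expected number of treatments in stratum $x$ is at most $b_x\in(0,\infty]$.

Thus the budget protects each participant, however many risk times that participant has. The availability indicators are
$$I_t=J_t\,\mathbf 1\{A_s=0\text{ for }t-\Delta<s<t\},\qquad I_{t,x}=I_t\,\mathbf 1\{X_t=x\}.$$

### 2.3. Randomization probabilities

Sections 4 and 5 show that sample size is governed by the sum of the reciprocals of the treatment probabilities. We first minimize this sum online.

Let $\mathcal C$ be a finite family of intervals covering $\{1,\dots,T\}$, with capacities $c_C\in(0,\infty)$. For a set $S$ of times, call positive numbers $(\pi_t)_{t\in S}$ *feasible* if $\sum_{t\in S\cap C}\pi_t\le c_C$ for every $C\in\mathcal C$. Put
$$\Phi_{\mathcal C}(S)=\min_{\pi\text{ feasible}}\ \sum_{t\in S}\frac1{\pi_t}.$$
For $t\in S$, in increasing order, and each level $\ell>0$, define
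$$y_t(\ell)=\min\Big\{1,\ \min_{C\ni t}\Big(c_C\,\ell-\sum_{s\in S\cap C,\ s<t}y_s(\ell)\Big)\Big\},\qquad d_t=2\int_0^\infty\{1-y_t(\ell)\}\,d\ell. \tag{2.1}$$
The number $d_t$ depends only on $S\cap[1,t]$.

**Theorem 2.1.** *Suppose that $S$ has at most $K$ points in each interval of $\mathcal C$. Then $\pi_t=1/(L_Kd_t)$ is feasible and*
$$\sum_{t\in S}\frac1{\pi_t}\le L_K\,\Phi_{\mathcal C}(S).$$
*No feasible rule in which $\pi_t$ depends only on $S\cap[1,t]$ achieves a smaller constant, even when $\mathcal C$ is a single interval.*

Write $\Phi(S)$ for $\Phi_{\mathcal C}(S)$ when $\mathcal C$ consists of the windows, each with capacity one. The function $\Phi$ increases with $S$. It is at most the number of ordered pairs $(s,t)\in S^2$ with $|s-t|<\Delta$, because $\pi_t=1/|\{s\in S:|s-t|<\Delta\}|$ is feasible. In particular $\Phi(S)\le|S|^2$.

For windows the rule has a simple form. Define the *rank* $r_t$ of $t\in S$ to be the least positive integer that is not the rank of a point of $S\cap(t-\Delta,t)$.

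**Lemma 2.2.** *Ranks are distinct within each window. For windows of capacity one, $d_t=2r_t-1$. Hence $\sum_{t\in S}(2r_t-1)\le\Phi(S)$.*

This suggests a closed-form formula for all strata at once. Fix $q\in(0,1)$ and positive budget shares $f_1,\dots,f_K$ that sum to one. The shares may differ between strata, and the default is $f_n=1/\{(2n-1)L_K\}$. Let $S'_x=\{t:I_{t,x}=1\}$. If $t$ is the $n$th point of $S'_x$ and has rank $r$ in $S'_x$, treat with probability
$$p_t=\min\Big\{\frac{q}{(k+1)L_K(2r-1)},\ b_xf_n\Big\}. \tag{2.2}$$
Set $p_t=0$ at all other times.

On every path, these probabilities sum to at most $q$ over each window and to at most $b_x$ over stratum $x$. Both design constraints therefore hold in every generative model. By Lemma 2.2, on every path,
$$\sum_{t\in S'_x}\frac1{p_t}\le\frac{(k+1)L_K}{q}\,\Phi(S'_x)+\frac1{b_x}\sum_{n\le|S'_x|}\frac1{f_n}. \tag{2.3}$$

## 3. Proximal effect of treatment

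We use the reference distribution of Dempsey et al., under which no treatment is given at the $\Delta-1$ times after $t$. At an available time put
$$Y_t^a=Y_t(\bar A_{t-1},a,\bar0),\qquad \tau_t=\mathbb E[Y_t^1-Y_t^0\mid H_t].$$
Their conditional proximal effect, averaged over available times, is
$$\beta_x^{\rm av}=\mathbb E\sum_tI_{t,x}\tau_t\Big/\mathbb E\sum_tI_{t,x}.$$

This quantity depends on the design. To compare designs we need a common target, which the following assumption provides.

**Assumption 3.1 (Washout).** The potential value of $(J_t,X_t)$ depends only on the treatments $a_s$ with $t-\Delta<s<t$. The potential value of $Y_t$ depends only on the treatments $a_s$ with $|s-t|<\Delta$.

Treatment may still create, remove or reclassify risk times during its lock-out. Let $Y_t(1)$ be the response when $t$ is the only treated time, and $Y_t(0)$ the response under no treatment. The average effect over all risk times of stratum $x$ is
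$$\beta_x=\mathbb E\sum_{t\in S_x}\{Y_t(1)-Y_t(0)\}\Big/\mathbb E|S_x|.$$
It does not depend on the design.

## 4. Test statistic

Suppose that $A_t$ is drawn with known probability $p_t=p_t(H_t)$, positive exactly when $I_t=1$. For bounded $H_t$-measurable weights $\omega_t$, each participant contributes
$$U=\sum_{t\in S'_x}\omega_t\Big\{\frac{A_t}{p_t}-\prod_{s=t}^{t+\Delta-1}\frac{1-A_s}{1-p_s}\Big\}Y_t .$$
The product is the weight that Dempsey et al. use for the no-treatment excursion. We reject for large values of the sample mean of $U$.

The next result does not assume washout. It allows any dependence over time and any effect of treatment on later risk times.

**Theorem 4.1.** *Suppose that the $p_t$ sum to at most $q<1$ over each window, and that $\mathbb E[(Y_t^a)^2\mid H_t]\le\sigma^2$ on $\{I_{t,x}=1\}$ for $a=0,1$. Put $G=\sum_{t\in S'_x}\omega_t\tau_t$. Then $\mathbb EU=\mathbb EG$ and*
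$$\operatorname{sd}(U)\le\sigma\Big(1+\sqrt{\tfrac q{1-q}}\Big)\Big(\mathbb E\sum_{t\in S'_x}\frac{\omega_t^2}{p_t}\Big)^{1/2}+\operatorname{sd}(G).$$

With $\omega_t=1$ we have $\mathbb EU=\beta^{\rm av}_x\,\mathbb E|S'_x|$. A second choice of weights targets $\beta_x$.

**Lemma 4.2.** *Under the conditions of Theorem 4.1 and washout, let $\omega_t=\prod_{t-\Delta<s<t}(1-p_s)^{-1}$. Then $\omega_t\le1/(1-q)$ and $\mathbb EU=\beta_x\mathbb E|S_x|$. Moreover $S'_x\subseteq S_x$ and $\mathbb E|S'_x|\ge(1-q)\mathbb E|S_x|$.*

## 5. Sample size formulae

Fix a stratum and drop its subscript. Let $\nu$ be the law of $S$, put $m=|S|$, and assume $\mathbb Em>0$. Fix $\sigma>0$ and $M\ge3$. For an effect size $\delta>0$ we consider two classes of generative models. Their conditions are imposed for every fixed sequence of past treatments that respects the lock-out, at every available time in the stratum, and for $a=0,1$.

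* The *washout class* $\mathcal W_\delta(\nu)$ consists of the models that satisfy Assumption 3.1, have $S\sim\nu$, and satisfy
$$\mathbb E[(Y_t^a)^2\mid H_t]\le\sigma^2,\qquad \mathbb E[(Y_t^a)^4\mid H_t]\le M\sigma^4,\qquad |\tau_t|\le2\sqrt\delta .$$
* The *exogenous class* $\mathcal E_\delta(\nu)$ is the subclass in which treatment does not affect $(J_t,X_t)$, the same bounds hold given $(H_t,S)$, and $|\mathbb E[Y_t^a\mid H_t,S]|\le\sqrt\delta$.

The last condition says that responses are approximately centered. The unknown baseline can still be much larger than $\delta$, so controls are needed.

Fix error rates $\alpha_0,\beta_0\in(0,\frac12)$, and let $z=z_{1-\alpha_0}+z_{1-\beta_0}$ be the sum of the normal quantiles. Let $N(\delta)$ be the least number of participants for which some design and some test have, throughout the class, level $\alpha_0$ when $\beta=0$ and power at least $1-\beta_0$ when $\beta\ge\delta$. Both may depend on $\nu$ and $\delta$. The *cost* is
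$$V=\limsup_{\delta\to0}\ N(\delta)\,\frac{\delta^2(\mathbb Em)^2}{z^2\sigma^2}.$$
Thus a cost $V$ corresponds to the sample size
$$N\approx\frac{z^2\sigma^2\,V}{\delta^2(\mathbb Em)^2}. \tag{5.1}$$
All our lower bounds also hold for the lower limit.

Write $V_{\rm jit}(\nu)$ and $V_{\rm wash}(\nu)$ for the costs of the exogenous and washout classes over just-in-time designs. Write $V_{\rm clair}(\nu)$ for the cost of the exogenous class over *clairvoyant* designs, which obey the same constraints but are told $S$ when the participant enters. Then $V_{\rm clair}\le V_{\rm jit}\le V_{\rm wash}$.

### 5.1. The clairvoyant sample size

Define
$$\Psi(S)=\min\Big\{\sum_{t\in S}\Big(\frac1{\pi_t}+\frac1{\rho_t}\Big):\ \sum_{t\in S\cap W}(\pi_t+\rho_t)\le1\text{ for all windows }W,\ \ \sum_{t\in S}\pi_t\le b\Big\}, \tag{5.2}$$
where $\pi_t,\rho_t>0$. One can read $\pi_t$ as the probability of treating at $t$, and $\rho_t$ as the probability of reserving the window starting at $t$ as a control.

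**Theorem 5.1.** *For every $\nu$, $\Delta$ and $b$, we have $V_{\rm clair}(\nu)=\mathbb E\Psi(S)$. Moreover*
$$\max\{4\Phi(S),\ \Phi(S)+m^2/b\}\le\Psi(S)\le4\Phi(S)+m^2/b. \tag{5.3}$$

### 5.2. The price of randomizing just in time

Let $\Gamma(\nu)$ be the minimum of $\mathbb E\sum_{t\in S}1/\pi_t$ over rules in which $\pi_t$ depends only on $S\cap[1,t]$ and which almost surely sum to at most one over each window and at most $b$ in total. Define the price
$$R(b)=\sup_\nu\ V_{\rm jit}(\nu)/V_{\rm clair}(\nu).$$

**Theorem 5.2.**

*(a) For every $\nu$, we have $\Gamma(\nu)\le V_{\rm jit}(\nu)\le4\Gamma(\nu)$.*

*(b) For every $\Delta$ and every finite $b$,*
$$\frac{L_K}{1+4b}\le R(b)\le\max\{L_K,2\}.$$
*If $T\ge K\Delta$, then also $R(b)\ge\sum_{n=1}^K1/(2n-1+4b)$.*

*(c) Without a budget, and with $L=L_{\min(K,\Delta)}$,*
$$L/4\le R(\infty)\le(1+\sqrt L)^2/4 .$$

*The upper bounds in (b) and (c) are achieved by designs that do not depend on $\nu$. In particular, $\sup_bR(b)=L_K$ for $K\ge8$.*

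For a fixed finite budget and $T\ge K\Delta$, part (b) gives $R(b)=\frac12\log K+O(1)$. The lower bounds cover designs that know $\nu$ and adapt across participants, so better modeling of the risk process cannot remove the logarithm.

**Remark.** The design used in (b) leaves half of the participants untreated and relies on centering. A variant that randomizes within every participant has cost at most $\frac54L_K\mathbb E\Psi(S)$, even if the centering condition is removed from the exogenous class. See Appendix B.4.

### 5.3. Risk times affected by treatment

Put $\kappa(q)=\{1+\sqrt{q/(1-q)}\}^2/(1-q)^2$, which tends to one as $q\to0$.

**Theorem 5.3.** *Use formula (2.2) in all $k+1$ strata at once. For each stratum, its cost over the washout class is at most*
$$\bar V=\kappa(q)\Big\{\frac{(k+1)L_K}{q}\,\mathbb E\Phi(S)+\frac1b\sum_{n=1}^K\frac{\Pr(m\ge n)}{f_n}\Big\}. \tag{5.4}$$
*The same bound holds for testing $\beta^{\rm av}$.*

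*(a) With the default shares and $q=1/7$, we have $\bar V\le7(k+1)L_KV_{\rm clair}(\nu)$. Also*
$$\lim_{b\to0}\ \sup_\nu\ V_{\rm wash}(\nu)/V_{\rm clair}(\nu)=L_K,$$
*and the default shares with $q=\sqrt b$ attain this limit.*

*(b) Fix the law of $m$, with $\Pr(m=K)>0$. Taking the supremum over all $\nu$ with this law of $m$,*
$$\lim_{b\to0}\ b\,\sup_\nu V_{\rm wash}(\nu)=\Big(\sum_{n=1}^K\sqrt{\Pr(m\ge n)}\Big)^2 .$$
*The shares $f_n\propto\sqrt{\Pr(m\ge n)}$ with $q=\sqrt b$ attain this limit.*

Equations (5.1) and (5.4) give a sample size that needs no transition model, with or without treatment. Its inputs are $\sigma$, the distribution of the number of no-treatment risk times, and $\mathbb E\Phi(S)$. The last can be replaced by the mean number of overlapping pairs described in Section 2.3.

## 6. Smoking cessation study

Take one day as the unit, so that $T=600$ and $\Delta=60$. In the generative model of Dempsey et al., an episode lasts at least three minutes. We may therefore take $K=200$, for which $L_K<3.64$. Under the assumptions of Theorem 5.2, even perfect knowledge of the day's episodes would reduce the sample size by a factor of less than 3.64, relative to a design with no forecast.

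Forecasts can also be used badly. Consider the formula in Appendix A of the arXiv version of Dempsey et al., with tuning parameter $\lambda=0$, exact mean forecasts and no truncation. Suppose that $S$ consists of the first $m$ of the times $1,1+\Delta,\dots,1+(K-1)\Delta$. At the $n$th risk time the formula treats with probability
$$p_n=\frac{b-\sum_{i<n}p_i}{1+\mathbb E[m-n\mid m\ge n]}. \tag{6.1}$$

**Proposition 6.1.** *Suppose that $m\ge1$, $\Pr(m=K)>0$ and $b<\mathbb Em$. Then $p_n=b\Pr(m\ge n)/\mathbb Em$. With any test, the cost of this design over the exogenous class is at least $K\,\mathbb Em/b$.*

If $b$ is fixed and $\mathbb Em^2$ stays bounded as $K$ grows, the clairvoyant cost stays bounded by (5.3). The price of (6.1) is then at least of order $K$.

For example, let $K=10$ and $\Pr(m\ge n)=2^{1-n}$. When $b$ is small enough that only the budget binds, the treated-arm costs are as follows.

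| Rule | $b\,\mathbb E\sum_n1/p_n$ |
|---|---|
| Clairvoyant | 6.0 |
| Square-root shares | 10.9 |
| Default shares | 12.7 |
| Exact mean forecast (6.1) | 20.0 |

These are statements about idealized models. The formula that Dempsey et al. implemented uses $\lambda=0.3$ and truncation. Their Markov model does not satisfy washout exactly, although (2.3) and Theorem 4.1 do not need it. At their budget, (2.2) with $q=1/7$ would leave much of the budget unused, and we do not claim that it outperforms their tuned design in that study.

## 7. Discussion

Uniform spreading of treatment has guided the choice of randomization probabilities in these trials. When the budget must hold for each participant, minimizing the sample size leads to different rules. Without information on the risk process, the probability at the $n$th risk time should fall like $1/(2n-1)$. Given the distribution of counts and a small budget, it should fall like the square root of the chance of reaching that risk time. Under a lock-out, the rank takes the place of the count.

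Some questions remain open. We have not found $R(b)$ exactly at a fixed budget, nor the sharp constant at a fixed budget when treatment moves the risk times. If the budget need only hold on average over the population, the lower bounds of Theorem 5.2(b) no longer apply, although the lock-out result (c) is unaffected. Comparing designs without washout would require another design-free target.

## References

Carlisle, M. C. and Lloyd, E. L. (1995). On the $k$-coloring of intervals. *Discrete Appl. Math.* 59, 225–235.

Cheng, Z., Bell, L. and Qian, T. (2026). Efficient and globally robust causal excursion effect estimation. *Electron. J. Stat.* 20. arXiv:2311.16529.

Dempsey, W., Liao, P., Kumar, S. and Murphy, S. A. (2020). The stratified micro-randomized trial design: sample size considerations for testing nested causal effects of time-varying treatments. *Ann. Appl. Stat.* 14, 661–684. arXiv:1711.03587.

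Goel, A., Meyerson, A. and Plotkin, S. (2001). Combining fairness with throughput: online routing with multiple objectives. *J. Comput. System Sci.* 63, 62–79.

Kandiros, V., Harshaw, C. and Sävje, F. (2026). A design-based minimax theory for network experiments. arXiv:2608.04909.

Karwa, V. and Airoldi, E. M. (2026). Minimax designs and estimators for causal inference under network interference. arXiv:2611.08560.

Krengel, U. and Sucheston, L. (1977). Semiamarts and finite values. *Bull. Amer. Math. Soc.* 83, 745–747.

Liao, P., Dempsey, W., Sarker, H., Hossain, S. M., al'Absi, M., Klasnja, P. and Murphy, S. (2018). Just-in-time but not too much: determining treatment timing in mobile health. *Proc. ACM Interact. Mob. Wearable Ubiquitous Technol.* 2(4).

Liao, P., Klasnja, P., Tewari, A. and Murphy, S. A. (2016). Sample size calculations for micro-randomized trials in mHealth. *Stat. Med.* 35, 1944–1971.

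Lin, J. and Qian, T. (2026). Micro-randomized trials with categorical treatments and binary proximal outcome: causal effect estimation and sample size calculation. arXiv:2608.05135.

Liu, X., Gan, K., Keyvanshokooh, E. and Murphy, S. (2024). Online uniform sampling: randomized learning-augmented approximation algorithms with application to digital health. arXiv:2402.01995.

Madow, W. G. (1949). On the theory of systematic sampling, II. *Ann. Math. Statist.* 20, 333–354.

Marshall, A. W., Olkin, I. and Arnold, B. C. (2011). *Inequalities: Theory of Majorization and Its Applications*, 2nd ed. Springer.

Neyman, J. (1934). On the two different aspects of the representative method. *J. Roy. Statist. Soc.* 97, 558–625.

Zhang, W. and van der Laan, M. (2026). Longitudinal adaptive experimental design for learning multiple target estimands with semiparametric efficient inference. arXiv:2607.29421.

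## Appendix A. Randomization probabilities

**Proof of Theorem 2.1.** Call $u\in[0,1]^S$ an *$\ell$-packing* if $\sum_{t\in S\cap C}u_t\le c_C\ell$ for all $C$. By induction on $t$, the vector $y(\ell)$ is an $\ell$-packing. Each $y_t$ is continuous, tends to zero as $\ell\to0$, and equals one for large $\ell$. Hence $0<d_t<\infty$.

*Step 1: $y(\ell)$ has the largest sum among $\ell$-packings.* Let $u$ be an $\ell$-packing. We show by induction that $\sum_{s\le t}u_s\le\sum_{s\le t}y_s$. The step is immediate if $y_t=1$. Otherwise some $C\ni t$, with left endpoint $v$, has $\sum_{v\le s\le t}y_s=c_C\ell$. Then
$$\sum_{s\le t}u_s\le\sum_{s<v}u_s+c_C\ell\le\sum_{s<v}y_s+c_C\ell=\sum_{s\le t}y_s .$$

*Step 2: cost.* If $\pi$ is feasible, then $\min(1,\ell\pi_t)$ is an $\ell$-packing. By Step 1,
$$\sum_{t\in S}d_t\le\sum_{t\in S}2\int_0^\infty(1-\ell\pi_t)_+\,d\ell=\sum_{t\in S}\frac1{\pi_t}.$$
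Thus $\sum_td_t\le\Phi_{\mathcal C}(S)$, which gives the cost bound.

*Step 3: feasibility.* Fix an interval $C$ with capacity $c$. For **every** subset $B\subseteq S\cap C$ of size $j$,
$$\sum_{t\in B}d_t\ge2\int_0^\infty(j-c\ell)_+\,d\ell=\frac{j^2}c .$$
Sort the values on $S\cap C$ as $d_{(1)}\le\dots\le d_{(n)}$, and put $e_i=(2i-1)/c$. Then $\sum_{i\le j}(d_{(i)}-e_i)\ge0$ for every $j$. By convexity of $1/x$,
$$\sum_{i\le n}\Big(\frac1{e_i}-\frac1{d_{(i)}}\Big)\ge\sum_{i\le n}\frac{d_{(i)}-e_i}{d_{(i)}^2}\ge0 .$$
The last inequality is summation by parts, since $d_{(i)}^{-2}$ is positive and nonincreasing. Hence $\sum_{t\in S\cap C}1/d_t\le cL_n\le cL_K$, as required.

*Step 4: sharpness.* Take a single interval of capacity $c$ and $S=\{1,\dots,m\}$, so that $\Phi_{\mathcal C}(S)=m^2/c$. An online rule is then a sequence $\pi_1,\dots,\pi_K$ with sum at most $c$. For any law of $m$, the Cauchy–Schwarz inequality gives
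$$\mathbb E\sum_{n\le m}\frac1{\pi_n}=\sum_{n\le K}\frac{\Pr(m\ge n)}{\pi_n}\ge\frac1c\Big(\sum_{n\le K}\sqrt{\Pr(m\ge n)}\Big)^2. \tag{A.1}$$
Choose $\Pr(m\ge n)=(2n-1)^{-2}$ for $n\le K$. The right side is $L_K^2/c$, while $\mathbb Em^2=\sum_n(2n-1)\Pr(m\ge n)=L_K$. So the ratio is at least $L_K$ for some value of $m$. ∎

**Proof of Lemma 2.2.** Distinctness follows from the definition. Put $g_j(\ell)=\min\{1,(\ell-j+1)_+\}$, so that $\sum_{j\ge1}g_j(\ell)=\ell$. We show by induction that $y_t=g_{r_t}$.

The inner minimum in (2.1) is attained by the window ending at $t$. If $B$ is the set of ranks in $S\cap(t-\Delta,t)$, then
$$y_t(\ell)=\min\Big\{1,\sum_{j\notin B}g_j(\ell)\Big\}.$$
The least index in this sum is $r_t$. For $\ell\le r_t$ all later terms vanish, and for $\ell\ge r_t$ the first term is one. So $y_t=g_{r_t}$, and integration gives $d_t=2r_t-1$. Step 2 above gives the final inequality. ∎

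## Appendix B. Technical arguments

### B.1. Overlapping windows

**Lemma B.1.** *Let $(\mathcal F_t)$ be a filtration. Let $\xi_t$ be square integrable and $\mathcal F_{t+\Delta}$-measurable, with $\mathbb E[\xi_t\mid\mathcal F_t]=0$. Let $\rho_t\ge0$ be $\mathcal F_t$-measurable, with sum at most $c$ over each window, and suppose that $\xi_t=0$ when $\rho_t=0$. Then, with $0/0=0$,*
$$\mathbb E\Big(\sum_t\xi_t\Big)^2\le c\,\mathbb E\sum_t\frac{\xi_t^2}{\rho_t}.$$

*Proof.* Write $\xi_t=\sum_{s=t}^{t+\Delta-1}D_{t,s}$, where $D_{t,s}=\mathbb E[\xi_t\mid\mathcal F_{s+1}]-\mathbb E[\xi_t\mid\mathcal F_s]$. For fixed $s$, the indices $t$ lie in one window. Orthogonality of martingale differences and the Cauchy–Schwarz inequality give
$$\mathbb E\Big(\sum_t\xi_t\Big)^2=\sum_s\mathbb E\Big(\sum_tD_{t,s}\Big)^2\le c\sum_{t,s}\mathbb E\frac{D_{t,s}^2}{\rho_t}=c\,\mathbb E\sum_t\frac{\xi_t^2}{\rho_t}.\qquad∎$$

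**Proof of Theorem 4.1.** Put $W_t=\prod_{s=t}^{t+\Delta-1}(1-A_s)/(1-p_s)$. Write $U=\sum_t(B_t-C_t)$, where
$$B_t=\omega_tI_{t,x}A_tY_t/p_t,\qquad C_t=\omega_tI_{t,x}W_tY_t .$$
At an available time, both $A_t/p_t$ and $W_t$ have mean one given $H_t$ and all potential outcomes. The lock-out gives $Y_t=Y_t^1$ when $A_t=1$, and $Y_t=Y_t^0$ when $W_t\ne0$. Also $W_t\le1/(1-q)$, because $\prod_s(1-p_s)\ge1-\sum_sp_s$. Therefore $\mathbb E[B_t-C_t\mid H_t]=\omega_tI_{t,x}\tau_t$ and
$$\mathbb E[B_t^2\mid H_t]\le\frac{\sigma^2\omega_t^2I_{t,x}}{p_t},\qquad \mathbb E[C_t^2\mid H_t]\le\frac{\sigma^2\omega_t^2I_{t,x}}{1-q}.$$
Let $\tilde B_t$ and $\tilde C_t$ be these variables minus their conditional means given $H_t$. Put $v=\sigma^2\,\mathbb E\sum_{t\in S'_x}\omega_t^2/p_t$.

For $s<t$, the variable $I_t\tilde B_s$ is $H_t$-measurable. This is clear if $t\ge s+\Delta$. Otherwise $I_t=1$ forces $A_s=0$, so that $\tilde B_s=-\mathbb E[B_s\mid H_s]$. Since $\tilde B_t=I_t\tilde B_t$, the variables $\tilde B_t$ are orthogonal, and $\mathbb E(\sum_t\tilde B_t)^2\le v$.

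Lemma B.1 with $\rho_t=p_t$ gives $\mathbb E(\sum_t\tilde C_t)^2\le vq/(1-q)$. Now apply Minkowski's inequality to $U=\sum_t\tilde B_t-\sum_t\tilde C_t+G$. ∎

**Proof of Lemma 4.2.** The bound on $\omega_t$ follows as for $W_t$. By washout,
$$\omega_tI_{t,x}=\mathbf 1\{t\in S_x\}\prod_{t-\Delta<s<t}\frac{1-A_s}{1-p_s},$$
and $Y_t^a=Y_t(a)$ whenever this is nonzero. In particular $S'_x\subseteq S_x$. The product has mean one given all potential outcomes. Hence $\mathbb EG=\beta_x\mathbb E|S_x|$ and $\mathbb E\sum_t\omega_tI_{t,x}=\mathbb E|S_x|$. The last identity and the bound on $\omega_t$ give the bound on $\mathbb E|S'_x|$. ∎

### B.2. From variance and information to sample size

**Lemma B.2.** *Suppose that a design is applied independently to each participant. Suppose that a statistic $Z$ has, uniformly over the class, a bounded fourth moment and variance at most $\sigma^2v+o(1)$ as $\delta\to0$, where $v>0$. If $\mathbb EZ=0$ under the null and $\mathbb EZ\ge\delta\,\mathbb Em$ under the alternative, then the cost is at most $v$.*

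*Proof.* Fix $\epsilon>0$ and take $N=\lceil(1+\epsilon)z^2\sigma^2v/(\delta\mathbb Em)^2\rceil$. Reject when the sample mean exceeds $(z_{1-\alpha_0}/z)\,\delta\,\mathbb Em$.

Along any sequence of models with $\delta\to0$, pass to a subsequence on which the variance converges. Apply Lyapunov's theorem, or Chebyshev's inequality if the limit is zero. The limiting error probabilities are at most the standard normal tails at $z_{1-\alpha_0}\sqrt{1+\epsilon}$ and $z_{1-\beta_0}\sqrt{1+\epsilon}$. These are strictly below $\alpha_0$ and $\beta_0$, so the test meets both requirements throughout the class for small $\delta$. ∎

The next lemma allows adaptation within and across participants.

**Lemma B.3.** *Suppose that an experiment reveals, in sequence, variables $\zeta_j$ that are conditionally $N(hx_j,1)$ under $P_h$, where $x_j$ is determined by the past. Suppose that the conditional laws of all other data do not depend on $h$. Let $Q_i$ be the sum of the $x_j^2$ for participant $i$. Assume that the $Q_i$ are uniformly bounded and have mean at most $v$ given the earlier participants, under both $P_0$ and $P_h$. If tests on $N=N(h)$ participants have level $\alpha_0$ under $P_0$ and power at least $1-\beta_0$ under $P_h$, then $\liminf_{h\downarrow0}Nh^2v\ge z^2$.*

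*Proof.* We may assume that $Nh^2$ is bounded. Put $\Lambda=Nv+h^{-3/2}$. Chebyshev's inequality for the martingale formed by centering the $Q_i$ shows that $\sum_iQ_i>\Lambda$ with probability $O(Nh^3)=O(h)$.

Modify the experiment as follows. If the next observation would take $\sum_jx_j^2$ above $\Lambda$, stop and accept. At the end, in every case, add one observation that brings this sum to exactly $\Lambda$. The level does not increase, and the power falls by $O(h)$.

Put $D=\sum_jx_j\zeta_j$. Under $P_0$, the variable $\exp(uD-u^2\Lambda/2)$ has mean one for every real $u$, so $D\sim N(0,\Lambda)$. The likelihood ratio is $\exp(hD-h^2\Lambda/2)$. By the Neyman–Pearson lemma, $h\sqrt\Lambda\ge z-o(1)$. Since $h^2\Lambda=Nh^2v+h^{1/2}$, the result follows. ∎

In each application below we construct exogenous models with $S\sim\nu$ and Gaussian responses of variance at most $\sigma_1^2<\sigma^2$ and mean $O(h)$. They will satisfy $\beta\,\mathbb Em=\sigma_1hv$. With $h=\delta\mathbb Em/(\sigma_1v)$, both $P_0$ and $P_h$ belong to $\mathcal E_\delta(\nu)$ for small $\delta$. Lemma B.3 then bounds the cost below by $v\sigma_1^2/\sigma^2$, and letting $\sigma_1\uparrow\sigma$ gives the lower bound $v$.

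### B.3. Proof of Theorem 5.1

*Systematic sampling.* Let $(u_t)_{t\in S}$ be nonnegative and sum to at most one over each window. Draw $\eta$ uniformly from $[0,1)$. Select $t$ if the interval $[\sum_{s<t}u_s,\sum_{s\le t}u_s)$ meets $\eta+\mathbb Z$. Then $t$ is selected with probability $u_t$. The intervals belonging to one window form a half-open interval of length at most one, so no window contains two selected times. The procedure runs online if the $u_t$ do.

*Upper bound.* Let $(\pi,\rho)$ solve (5.2), and sample systematically with $u_t=\pi_t+\rho_t$. At a selected time, treat with probability $\pi_t/u_t$. Treat at no other time. Both design constraints hold, and $Y_t=Y_t(A_t)$ at selected times.

Let $Z$ be the sum over selected times of $Z_t=\{A_t/\pi_t-(1-A_t)/\rho_t\}Y_t$. Then $\mathbb EZ=\beta\,\mathbb Em$. Given $(H_t,S,\eta)$, a selected term has mean $O(\sqrt\delta)$ and second moment at most $\sigma^2(1/\pi_t+1/\rho_t)/u_t$. Earlier selected terms are determined by these conditioning variables. Hence
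$$\mathbb EZ^2\le\sigma^2\,\mathbb E\sum_{t\in S}\Big(\frac1{\pi_t}+\frac1{\rho_t}\Big)+O(\sqrt\delta). \tag{B.1}$$
This uses the bound on the conditional effect, but not centering. There are finitely many sets $S$, so the weights and the fourth moment of $Z$ are bounded. Lemma B.2 gives $V_{\rm clair}\le\mathbb E\Psi(S)$.

*Lower bound.* Program (5.2) is convex and strictly feasible. Let $\lambda_s\ge0$ be the multiplier of the window ending at $s$, and $\mu\ge0$ that of the budget. If $b=\infty$, set $\mu=b\mu=0$. Stationarity and complementary slackness give
$$\frac1{\rho_t^2}=\sum_{s=t}^{t+\Delta-1}\lambda_s,\qquad \frac1{\pi_t^2}=\frac1{\rho_t^2}+\mu,\qquad \sum_s\lambda_s+b\mu=\Psi(S). \tag{B.2}$$
For the last identity, multiply the first two by $\rho_t$ and $\pi_t$ and sum over $t$.

Given $S$, take independent variables $\zeta_s\sim N(-h\sqrt{\lambda_s},1)$ and $\zeta'_t\sim N(h/\pi_t,1)$. For $t\in S$, set
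$$Y_t(1)=\sigma_1\zeta'_t,\qquad Y_t(0)=\sigma_1\rho_t\sum_{s=t}^{t+\Delta-1}\sqrt{\lambda_s}\,\zeta_s .$$
Set $Y_t=0$ if $t\notin S$ or if some $s$ with $0<|s-t|<\Delta$ is treated. Let the observations contain only the risk times and the responses, with $Y_t$ reported at time $t+\Delta$. Washout holds. Given $(H_t,S)$, the two responses have variance $\sigma_1^2$ and means $\sigma_1h/\pi_t$ and $-\sigma_1h/\rho_t$. Thus $\beta\,\mathbb Em=\sigma_1h\,\mathbb E\Psi(S)$.

Call $s$ *covered* if some time in $(s-\Delta,s]$ is treated. Reveal $S$ at entry, reveal $\zeta'_t$ when $t$ is treated, and reveal $\zeta_s$ when $s$ is not covered. These variables determine the observed data. By the lock-out, no time is covered twice. So (B.2) gives
$$Q=\sum_{s\text{ not covered}}\lambda_s+\sum_{t\text{ treated}}\Big(\sum_{s=t}^{t+\Delta-1}\lambda_s+\mu\Big)=\sum_s\lambda_s+\mu\sum_tA_t .$$
By the budget, the conditional mean of $Q$ is at most $\mathbb E\Psi(S)$ for every design. Lemma B.3 applies with $v=\mathbb E\Psi(S)$.

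*Proof of (5.3).* The inequality $1/\pi+1/\rho\ge4/(\pi+\rho)$ gives $\Psi\ge4\Phi$. Also $\sum_t1/\rho_t\ge\Phi$ and $\sum_t1/\pi_t\ge m^2/b$. For the upper bound, let $u$ attain $\Phi(S)$, and take $\rho_t=u_t/2$ and $\pi_t=\min(u_t/2,b/m)$. ∎

### B.4. Proof of Theorem 5.2

*A just-in-time design.* Suppose that $\pi_t$ depends only on $S\cap[1,t]$, with sum at most $q<1$ over each window and at most $b$ in total. We claim that
$$V_{\rm jit}(\nu)\le\mathbb E\sum_{t\in S}\frac1{\pi_t}+\frac{\mathbb E\Phi(S)}{1-q}. \tag{B.3}$$

With probability $q$, treat the times selected by systematic sampling with $u_t=\pi_t/q$, and put $Z=\sum_{t\in S}A_tY_t/\pi_t$. Otherwise give no treatment and put $Z=-(1-q)^{-1}\sum_{t\in S}Y_t$. Both design constraints hold, and $\mathbb EZ=\beta\,\mathbb Em$.

In the first case, treated times are at least $\Delta$ apart. By centering, cross products of their responses have mean $O(\sqrt\delta)$. This case contributes at most $\sigma^2\mathbb E\sum_t1/\pi_t+O(\sqrt\delta)$ to $\mathbb EZ^2$.

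In the second case, apply Lemma B.1 to the filtration generated by $(H_t,S)$, with $\xi_t=Y_t-\mathbb E[Y_t\mid H_t,S]$ for $t\in S$ and with $\rho$ attaining $\Phi(S)$. This case contributes at most $\sigma^2\mathbb E\Phi(S)/(1-q)+O(\sqrt\delta)$. Lemma B.2 now proves (B.3).

*Part (a).* Let $\pi^*$ attain $\Gamma(\nu)$. Apply (B.3) to $\pi^*/2$ with $q=\frac12$. Since $\mathbb E\Phi(S)\le\Gamma(\nu)$, we get $V_{\rm jit}\le4\Gamma$.

For the lower bound, set $Y_t(1)=\sigma_1\zeta_t$, with $\zeta_t\sim N(h/\pi_t^*,1)$ independent given $S$. Set all other responses to zero. Then $\beta\,\mathbb Em=\sigma_1h\Gamma(\nu)$ and $Q=\sum_{t\in S}A_t/(\pi^*_t)^2$.

Take any just-in-time design, condition on the earlier participants, and put $\pi_t=\Pr(A_t=1\mid S)$. The law of the data up to time $t$ depends on $S$ only through $S\cap[1,t]$, and hence so does $\pi_t$. The design constraints imply that $\pi$ satisfies the linear constraints defining $\Gamma$. The first-order optimality condition at $\pi^*$ gives
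$$\mathbb EQ=\mathbb E\sum_{t\in S}\frac{\pi_t}{(\pi_t^*)^2}\le\mathbb E\sum_{t\in S}\frac1{\pi_t^*}=\Gamma(\nu).$$
This holds under both $P_0$ and $P_h$, so Lemma B.3 gives $V_{\rm jit}\ge\Gamma$.

*Part (b), upper bound.* Let $\mathcal C$ consist of the windows, with capacity $\frac12$, and the whole horizon, with capacity $b$. In (5.2), replacing each pair $(\pi_t,\rho_t)$ by its minimum and maximum preserves the objective and feasibility. So some optimum has $\pi_t\le\rho_t$ for all $t$, and its $\pi$ is feasible for $\mathcal C$. Therefore
$$\Psi(S)\ge\Phi_{\mathcal C}(S)+\Phi(S). \tag{B.4}$$
Use the rule of Theorem 2.1 in (B.3), with $q=\frac12$. This gives
$$V_{\rm jit}\le L_K\,\mathbb E\Phi_{\mathcal C}(S)+2\,\mathbb E\Phi(S)\le\max(L_K,2)\,\mathbb E\Psi(S).$$

*Part (b), lower bounds.* Let $S$ consist of the first $m$ points of a fixed sequence of $K$ times, with $\Pr(m=K)>0$. By part (a) and (A.1),
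$$V_{\rm jit}(\nu)\ge\frac1b\Big(\sum_{n\le K}\sqrt{\Pr(m\ge n)}\Big)^2. \tag{B.5}$$
By (5.3), $\Psi(S)\le(1+4b)m^2/b$. Taking $\Pr(m\ge n)=(2n-1)^{-2}$ gives $R(b)\ge L_K/(1+4b)$.

If $T\ge K\Delta$, space the times $\Delta$ apart. Then $\Phi(S)=m$, so
$$\mathbb E\Psi(S)\le\frac1b\sum_{n\le K}(2n-1+4b)\Pr(m\ge n).$$
Taking $\Pr(m\ge n)=(1+4b)^2/(2n-1+4b)^2$ gives the second bound.

*Part (c).* Here $\Psi=4\Phi$. Apply Theorem 2.1 to the windows with capacity $q$. Each contains at most $\min(K,\Delta)$ risk times, so (B.3) gives
$$V_{\rm jit}\le\Big(\frac Lq+\frac1{1-q}\Big)\mathbb E\Phi(S).$$
At $q=\sqrt L/(1+\sqrt L)$ the factor is $(1+\sqrt L)^2$.

For the lower bound, take $S=\{1,\dots,m\}$ with $m\le\min(K,\Delta)$ and $\Pr(m\ge n)=(2n-1)^{-2}$ in that range. All risk times lie in one window. Then (A.1) gives $\Gamma\ge L^2$, while $\mathbb E\Psi(S)=4\,\mathbb Em^2=4L$.

Finally, $L_8>2$ and $(1+\sqrt L)^2/4\le L\le L_K$. So $\sup_bR(b)=L_K$ for $K\ge8$. ∎

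*Proof of the Remark.* Use the design of Appendix B.3. Take $\pi$ from Theorem 2.1 for the family $\mathcal C$ above, and $\rho$ from Theorem 2.1 for the windows with capacity $\frac12$. This is a just-in-time design. By (B.1) and Lemma B.2, its cost is at most $L_K\mathbb E\{\Phi_{\mathcal C}(S)+2\Phi(S)\}$. By (B.4) and $\Phi\le\Psi/4$, this is at most $\frac54L_K\mathbb E\Psi(S)$. ∎

### B.5. Proofs of Theorem 5.3 and Proposition 6.1

**Proof of Theorem 5.3.** For $\beta$, take $Z=U$ with the weights of Lemma 4.2. For $\beta^{\rm av}$, take $Z=U$ with the constant weights $\omega_t=1/(1-q)$. In both cases $\omega_t\le1/(1-q)$. By Lemma 4.2, $\mathbb EZ=0$ under the null and $\mathbb EZ\ge\delta\,\mathbb Em$ under the alternative.

The probabilities (2.2) are bounded below at available times, so $Z$ has a bounded fourth moment. Also $\operatorname{sd}(G)=O(\sqrt\delta)$. Theorem 4.1, inequality (2.3) and the inclusion $S'\subseteq S$ give $\operatorname{Var}Z\le\sigma^2\bar V+o(1)$. Lemma B.2 proves (5.4).

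For (a), the default shares give
$$\bar V=\kappa(q)L_K\,\mathbb E\{(k+1)\Phi(S)/q+m^2/b\}.$$
At $q=1/7$ we have $\kappa(q)<2.7$. By (5.3),
$$7(k+1)\Phi+\frac{m^2}b\le\Psi+\frac{7k+6}4\,\Psi\le\frac52(k+1)\Psi .$$
This proves the first claim. Next, $\Phi\le m^2$ and $m^2/b\le\Psi$ give
$$\bar V\le\kappa(q)\{1+(k+1)b/q\}\,L_KV_{\rm clair}(\nu).$$
With $q=\sqrt b$, the factor in front of $L_K$ tends to one, uniformly in $\nu$. The matching lower bound follows from Theorem 5.2(b), since $V_{\rm wash}\ge V_{\rm jit}$.

For (b), the square-root shares make the sum in (5.4) equal to $(\sum_n\sqrt{\Pr(m\ge n)})^2$. With $q=\sqrt b$ and $\Phi\le K^2$, the other term contributes $O(\sqrt b)$ to $b\bar V$, uniformly in $\nu$. The lower bound is (B.5) with $S=\{1,\dots,m\}$. ∎

**Proof of Proposition 6.1.** Put $F_n=\sum_{i\ge n}\Pr(m\ge i)$, so that $F_1=\mathbb Em$. The denominator of (6.1) is $F_n/\Pr(m\ge n)$. By induction the numerator is $bF_n/\mathbb Em$, which gives the formula for $p_n$. Hence
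$$\mathbb E\sum_{n\le m}\frac1{p_n}=\sum_{n=1}^K\frac{\Pr(m\ge n)}{p_n}=\frac{K\,\mathbb Em}b.$$
Use the Gaussian model from the proof of Theorem 5.2(a), with $p$ in place of $\pi^*$. Under this design, $\mathbb EQ$ equals the displayed quantity, and $\beta\,\mathbb Em$ equals $\sigma_1h$ times it. Lemma B.3 completes the proof. ∎
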